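# Safe Reinforcement Learning via Metered Model Predictive Shielding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Statistical model predictive shielding (SMPS) keeps a learned policy safe over an infinite horizon by testing each proposed action on simulated rollouts of a backup policy. Its guarantee costs $\Theta(t^2\log t)$ rollouts at step $t$, on every system. We obtain the same guarantee, under the same assumption, with a shield that estimates how much risk it is letting through and enlarges its sample only when this estimate exceeds a budget. With no further knowledge of the system, it needs $O(t)$ rollouts if the transition density and the safe set are bounded, $\tilde O(t^{1/(1+\beta)})$ under a margin condition, and $O(\log t)$ if the disturbances take finitely many values. Safety never depends on these conditions. We also prove lower bounds for black-box shields, and give a series test that determines which sampling schedules are achievable, up to an additive polylogarithmic term.

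## I. Introduction

A shield supervises a learned policy $\hat\pi$ and substitutes a backup policy $\pi_{\text{backup}}$ when the proposed action looks dangerous. For stochastic nonlinear dynamics, Bastani, Li, and Xu [3] make this decision by simulation: their algorithm, SMPS, accepts an action if the backup policy recovers from it in every sampled rollout. Their main theorem (Theorem IV.4 of [3]) says that, with confidence $1-\delta$, the shielded robot stays safe forever with probability at least $1-\epsilon$.

The difficulty is the cost. SMPS divides $\epsilon$ and $\delta$ among the time steps in advance, and needs
$$\Theta\big(t^2\log(t/\delta)/\epsilon\big)$$
rollouts at step $t$. For practical use, its authors suggest a constant sample size, which gives up the infinite-horizon guarantee.

A better division of the budget helps only up to a point. Certifying risk $\epsilon_t$ with confidence $1-\delta_t$ takes $K_t\ge 1/\epsilon_t$ rollouts once $t$ is large, so $\sum_t 1/K_t$ must converge. Hence no such scheme runs with $O(t\log t)$ rollouts, even on a system that is never in danger.

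This accounting treats every state as a borderline one. However, a state with negligible risk does no harm when accepted, and a state with large risk is almost never accepted. Only the states in between matter, and they reveal themselves through *near misses*: tests in which some rollouts fail, but only a few.

*a) Contributions:* We propose *metered MPS*, which keeps the acceptance rule of SMPS and chooses the sample size by charging near misses to a risk budget.

- It satisfies the safety guarantee of SMPS on every system (Theorem IV.2(a)).
- If $k$ rollouts per step would have kept the expected risk within budget so far, it uses at most $k+\tilde O(\log(1/\delta)/\epsilon)$ rollouts, without knowing $k$ (Theorem IV.2(c)).
- It matches, up to an additive polylogarithmic term, a lower bound for black-box shields that accept risk-free actions (Theorem V.2 and Corollary V.4).

Table I lists the resulting rates. The second row uses an extension of the algorithm (Appendix C), which attains all four rows at once.

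| Systems (Definition V.3) | SMPS [3] | Metered MPS | Not achievable |
|---|---|---|---|
| all | $\Theta(t^2\log t)$ | $O(t\log^2 t)$ | $O(t\log t)$ |
| dominated | $\Theta(t^2\log t)$ | $O(t)$ | $o(t)$ |
| $\beta$-margin | $\Theta(t^2\log t)$ | $O\big((t\log^2t)^{1/(1+\beta)}\big)$ | $O\big((t\log t)^{1/(1+\beta)}\big)$ |
| $p$-gap | $\Theta(t^2\log t)$ | $\dfrac{(1+o(1))\log t}{\log(1/(1-p))}$ | $\dfrac{\log t}{\log(1/(1-p))}$ |

*Table I. Rollouts at step $t$ for fixed $\epsilon$ and $\delta$. Corollary V.5 gives the precise statement.*

*b) Example:* Let $\epsilon=\delta=0.05$. At its thousandth step, SMPS needs about $5.7\times10^8$ rollouts to accept an action. Algorithm 1 with default parameters needs fewer than $1.9\times 10^6$ on any system. Now suppose that the failure probability of a rollout is always either $0$ or at least $0.01$. Then inequality (9) below shows that, with probability at least $0.95$, Algorithm 1 uses at most $7200$ rollouts at each of the first $10^{20}$ steps. There is an overhead at the start: it uses $830$ rollouts at step $0$, where SMPS uses $114$.

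## II. Background & Related Work

Shielding [1] composes a learned policy with a safe one. Model predictive shielding [2] and predictive safety filters [17] decide online when to switch. Li and Bastani [13] handle stochastic nonlinear dynamics by estimating reachable sets from samples, and SMPS [3] reduces the cost by testing recoverability directly. Our model, rollouts, and acceptance rule are those of [3].

The closest later work we know is by Cherenson et al. [6], who make rollout tests robust to errors in the disturbance distribution. Their guarantee holds per invocation, and for the whole horizon they suggest shrinking $\epsilon$ and $\delta$ and taking a union bound (their Remark 2). The barrier described in Section I therefore applies to it.

Other recent results concern different models. Park et al. [14] sample control sequences for deterministic dynamics, and Heck et al. [10] assume a known MDP. Wu et al. [18] synthesize a barrier-type certificate from samples, and Calafiore [5] certifies a finite mission using calibration missions.

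Several of our ingredients are known in other fields.

- The quantity $p(1-p)^k$ and its bound $1/(ek)$ appear in acceptance sampling as the average outgoing quality and its limit [8].
- Estimating such quantities from samples that contain exactly one occurrence goes back to Kolmogorov [12] and to the Good–Turing estimator [9]. Klaassen [11] adapts the size of accept-zero samples to past outcomes to control average outgoing quality.
- Spending a budget only on borderline outcomes is the idea behind ADDIS-spending in online testing [15], and behind the between-thresholds and target-charging techniques in differential privacy [4, 7].

What we add is a charge that controls an exponential moment of the total accepted risk (Lemma A.2), a sample-size rule that tracks the best size with leading constant one, and the corresponding lower bounds.

## III. Problem Formulation

A *system* consists of dynamics $x_{t+1}=f(x_t,u_t,w_t)$ with i.i.d. disturbances $w_t\sim\mathcal P_{\mathcal W}$, policies $\hat\pi$ and $\pi_{\text{backup}}$, sets $\mathcal X_{\text{inv}}\subseteq\mathcal X_{\text{safe}}$, and an initial state $x_0\in\mathcal X_{\text{inv}}$. All maps and sets are measurable, and logarithms are natural. Our only assumption is Assumption IV.1 of [3].

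**Assumption III.1.** If $x\in\mathcal X_{\text{inv}}$, then $f(x,\pi_{\text{backup}}(x),w)\in\mathcal X_{\text{inv}}$ for all $w\in\mathcal W$.

Fix a recovery horizon $N\ge1$.

**Definition III.2.** The *rollout* from $x$ with disturbances $\vec w\in\mathcal W^{N+1}$ applies $\hat\pi$ once and then $\pi_{\text{backup}}$, visiting $x'_1,x'_2,\dots$. It *passes* if, for some $\tau\in\{1,\dots,N\}$, we have $x,x'_1,\dots,x'_\tau\in\mathcal X_{\text{safe}}$ and $x'_\tau\in\mathcal X_{\text{inv}}$. Otherwise it *fails*. The *risk* $\rho(x)$ is the probability of failure when $\vec w\sim\mathcal P_{\mathcal W}^{N+1}$.

Let $\alpha_t$ be the i.i.d. sequence of simulated disturbance vectors available to the shield at step $t$. The sequences $\alpha_0,\alpha_1,\dots$ are independent of each other and of the real disturbances. Write $\vec\alpha=(\alpha_0,\alpha_1,\dots)$.

**Definition III.3.** For a given $\vec\alpha$, the shield $\pi_{\text{shield}}$ is *$\epsilon$-safe* if $x_t\in\mathcal X_{\text{safe}}$ for all $t$ with probability at least $1-\epsilon$ over the real disturbances.

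Given $\epsilon,\delta\in(0,1)$, we want
$$\mathbb P_{\vec\alpha}(\pi_{\text{shield}}\text{ is $\epsilon$-safe})\ge1-\delta,\tag{1}$$
with the number $n_t$ of rollouts at step $t$ as small as possible.

**Remark III.4.** As in the proof in [3], $x_0$ is arbitrary but is fixed before $\vec\alpha$ is drawn. This order is necessary, for SMPS as well. To see why, take $N\ge2$ and $f((z,y,v),u,w)=(z,w,u)$, with $w$ uniform on $[0,1]$, $\hat\pi\equiv1$, $\pi_{\text{backup}}\equiv0$, and $\mathcal X_{\text{inv}}=\{v=0\}$. Call a state safe if $v=0$ or if $y$ is a coordinate of the vector $z$. If $z$ lists the disturbances simulated at step $0$, then every rollout passes and the real step is almost surely unsafe.

## IV. Metered MPS

A test that requires $k$ passing rollouts accepts a state of risk $\rho$ with probability $(1-\rho)^k$, so it lets through risk $\rho(1-\rho)^k$ on average. Metered MPS runs $\lambda$ additional rollouts and uses the total number of failures to estimate this quantity.

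*a) Parameters:* The user chooses a slack $\eta\in(0,1)$ and an *allocation*, which is a sequence $\epsilon_t>0$ with $\sum_{t\ge0}\epsilon_t\le(1-\eta)\epsilon$. Comparison with an integral gives
$$\sum_{j\ge1}\frac1{j(1+\log j)^2}\le2,\tag{2}$$
so a valid default is
$$\eta=\frac12,\qquad \epsilon_t=\frac{\epsilon}{4(t+1)(1+\log(t+1))^2}.\tag{3}$$
The remaining constants are
$$\ell=2+\log\frac1\delta,\qquad\lambda=\Big\lceil\frac{4\ell}{\eta\epsilon}\Big\rceil,\qquad A=\Big\lceil\frac{4\lambda}{\eta}\Big\rceil,\qquad\theta=\frac\eta2,\qquad\kappa=\frac1{1-\theta}.$$
For fixed $\eta$, both $\lambda$ and $A$ are $O(\ell/\epsilon)$.

*b) Charges:* If $J$ out of $k+\lambda$ rollouts fail, the charge is
$$\chi(k,J)=\begin{cases}\dfrac1k\dbinom{\lambda-1}{J-1}\Big/\dbinom{k+\lambda-1}{J-1}&\text{if }1\le J\le\lambda,\\[2mm]0&\text{otherwise.}\end{cases}$$
A single failure costs $1/k$, and each further failure makes the test cheaper.

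*c) Levels:* The shield keeps a level $j\ge1$ and a balance $b$. With $h(y)=y(1+\log y)^3$, level $j$ has size $s_j$ and opening balance $b_j$ given by
$$s_j=\lceil A\,h(j)\rceil,\qquad b_j=\frac{\log(2j^2/\delta)}{\theta s_j}.$$
At each step the balance receives $\kappa\epsilon_t$ and pays the charge. When it becomes negative, the shield moves up one level.

**Algorithm 1** Metered MPS. Initially $j=1$ and $b=b_1$. At step $t$, in state $x_t$:

1. Set $k_t=\min\{s_j,\lceil1/(e\epsilon_t)\rceil\}$ and $n_t=k_t+\lambda$.
2. Run $n_t$ independent rollouts from $x_t$. Let $J_t$ be the number that fail.
3. If $k_t=\lceil1/(e\epsilon_t)\rceil$, set $c_t=\epsilon_t$ (a *capped* step). Otherwise set $c_t=\chi(k_t,J_t)$ (a *metered* step).
4. Set $b\leftarrow b+\kappa\epsilon_t-c_t$. If $b<0$, set $j\leftarrow j+1$ and then $b\leftarrow b_j$.
5. Return $u_t=\hat\pi(x_t)$ if $J_t=0$, and $u_t=\pi_{\text{backup}}(x_t)$ otherwise.

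We compare $n_t$ with the sample size that the run actually required.

**Definition IV.1.** For $k\ge1$, the *leak* of a $k$-rollout test at step $t\ge1$ is
$$g_t(k)=\mathbb E_{w}\big[\rho(x)(1-\rho(x))^k\big],\qquad\text{where }x=f(x_{t-1},u_{t-1},w).$$
We set $g_0(k)=\rho(x_0)(1-\rho(x_0))^k$. The number of earlier steps at which $k$ rollouts were too few is
$$m_t(k)=\big|\{\tau<t: g_\tau(k)>\epsilon_\tau\}\big|.$$

The algorithm has no access to these quantities. Our main result, proved in Appendix A, is the following.

**Theorem IV.2.** *On every system satisfying Assumption III.1, Algorithm 1 has the following properties.*

*(a) $\mathbb P_{\vec\alpha}(\pi_{\text{shield}}\text{ is $\epsilon$-safe})\ge1-\delta$.*

*(b) For all $t$, $n_t\le\lambda+\lceil1/(e\epsilon_t)\rceil$.*

*(c) There is a nonnegative integer random variable $Z$ with $\mathbb E Z\le\delta$ such that, simultaneously for all $t\ge0$ and all integers $k\ge1$,*
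$$n_t\le k+\lambda+A\,r\Big(2+\log\Big(r+\frac kA\Big)\Big)^3,\qquad\text{where } r=1+Z+m_t(k).\tag{4}$$
*In particular, $Z$ is almost surely finite, and $Z=0$ with probability at least $1-\delta$.*

**Remark IV.3.** Let $k^*_t$ be the least $k$ with $m_t(k)=0$. With probability at least $1-\delta$, (4) gives
$$n_t\le k_t^*+\lambda+A\big(2+\log(1+k_t^*/A)\big)^3\qquad\text{for all }t.$$
Time enters only through $k_t^*$. The confidence parameter enters only through the additive terms, whereas in SMPS the whole sample size is multiplied by $\log(t/\delta)$.

**Remark IV.4.** Sampling may stop after $\lambda+1$ failures without changing the action or the charge. Also, $x_t$ is accepted with probability $(1-\rho(x_t))^{n_t}$, so a smaller sample makes the shield less conservative as well as faster.

## V. Optimal Sampling Rates

A shield that always applies $\pi_{\text{backup}}$ is safe and needs no rollouts. A lower bound must therefore require the shield to accept harmless actions.

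**Definition V.1.** At step $t$, a *black-box shield* observes $x_t$, makes finitely many adaptively chosen queries, and then selects $\hat\pi$ or $\pi_{\text{backup}}$. A query names any state and reports whether a fresh rollout from that state passes. The shield may use private randomness and unlimited memory, but has no other access to the system. We let $n_t$ count only the queries at step $t$ that name $x_t$.

A history is *consistent* with a system if each recorded query outcome has positive probability and each recorded transition is produced by some disturbance. For $\sigma\in(0,1]$, the shield is *$\sigma$-permissive* if, on every system and after every consistent history ending in a state with $\rho(x_t)=0$, it selects $\hat\pi$ with probability at least $\sigma$. It is *permissive* if this holds for some $\sigma>0$.

Both SMPS and metered MPS are $1$-permissive black-box shields. For a finite measure $\mu$ on $[0,1]$, define
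$$G_\mu(k)=\int p(1-p)^k\,d\mu(p).$$
The results of this section are proved in Appendix B.

**Theorem V.2.** *Let $\mu_1,\mu_2,\dots$ be probability measures on $[0,1]$. There is a system satisfying Assumption III.1, with affine dynamics on $\mathbb R^3$, bounded disturbances, and a half-space as safe set, for which the following holds. For every $\sigma$-permissive black-box shield, every $I\subseteq\{1,2,\dots\}$, and all positive integers $K_t$,*
$$\mathbb P\big(x_t\in\mathcal X_{\text{safe}}\text{ for all }t,\ \text{ and } n_t\le K_t\text{ for all } t\in I\big)\le\prod_{t\in I}\big(1-\sigma G_{\mu_t}(K_t)\big).$$
*If all $\mu_t$ equal $\mu$, the system is $\mu$-dominated in the following sense.*

**Definition V.3.** Let $x'=f(x,u,w)$ with $w\sim\mathcal P_{\mathcal W}$.

- A system is *$\mu$-dominated* if $\mathbb P(\rho(x')\in E)\le\mu(E)$ for all $x,u$ and all Borel $E\subseteq(0,1)$. It is *dominated* if this holds for some finite measure $\mu$.
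- It has a *$\beta$-margin*, for $\beta>0$, if there is a constant $B$ with $\mathbb P(0<\rho(x')\le y)\le By^\beta$ for all $x,u$ and $y>0$.
- It has a *$p$-gap*, for $p\in(0,1)$, if $\rho$ takes no value in $(0,p)$.

For example, suppose that $x'$ always has a density bounded by $d$ and that $\mathcal X_{\text{safe}}$ has finite volume. Then the system is dominated by $d$ times the image under $\rho$ of Lebesgue measure on $\mathcal X_{\text{safe}}$. If instead $w$ takes finitely many values, each with probability at least $q$, then the system has a $q^{N+1}$-gap.

Call a schedule $(K_t)$ *unachievable* on a class of systems if the class contains a system on which every permissive black-box shield almost surely either leaves $\mathcal X_{\text{safe}}$ or has $n_t>K_t$ infinitely often.

**Corollary V.4 (series test).** *Let $\mu$ be a probability measure on $[0,1]$, and let $(K_t)$ be a nondecreasing sequence of positive integers.*

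*(i) If $\sum_tG_\mu(K_t)=\infty$, then $(K_t)$ is unachievable on $\mu$-dominated systems.*

*(ii) If $\sum_tG_\mu(K_t)<\infty$, then for all $\epsilon,\delta$ there is an allocation with which Algorithm 1 satisfies (1) on every system, and almost surely has $n_t\le K_t+O(\log^3(2K_t))$ on every $\mu$-dominated system. The implied constant may be random but does not depend on $t$.*

The allocation in (ii) depends on $\mu$ and $(K_t)$. A single fixed allocation already comes close on all the classes of Definition V.3.

**Corollary V.5.** *The shield of Appendix C, whose only parameters are $\epsilon$ and $\delta$, satisfies (1) on every system. On each system in a class of Table I, it meets the upper bound for that class with probability at least $1-\delta$. Algorithm 1 with (3) does the same for the first, third, and fourth rows. Every schedule in the last column is unachievable on the corresponding class.*

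**Remark V.6.** The remaining terms in (4) are also needed, up to logarithmic factors. Consider a $1$-permissive black-box shield.

First, apply Theorem V.2 with $\mu_t$ concentrated at $1/(K+1)$ on $m$ steps and at $0$ on all others. If the shield stays safe and keeps $n_t\le K$ with probability at least $1-\epsilon$, then $K+1\ge m/(e\log\frac1{1-\epsilon})$. Thus each exceptional step costs $\Omega(1/\epsilon)$ rollouts.

Second, suppose the shield satisfies (1) on all systems and always has $n_0\le K$. Give $x_0$ risk $p>\epsilon$ in the construction of Appendix B. By the coupling used there, the shield accepts $x_0$ with probability at least $(1-p)^K$, and it is then not $\epsilon$-safe. Letting $p\downarrow\epsilon$ gives the familiar bound $K\ge\log(1/\delta)/\log\frac1{1-\epsilon}$.

## VI. Conclusion

The cost of shielding a policy forever is governed by how often the robot meets states of small but positive risk, and a shield can estimate this from its own rollouts. Doing so preserves the guarantee of SMPS and replaces its superquadratic sample size by a nearly optimal one. Our results are theoretical, and we have not evaluated the algorithm on robots. The lower bounds concern black-box shields, and leave open how much can be saved by using the analytic form of the dynamics.

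## Appendix A: Proof of Theorem IV.2

Write $\rho_t=\rho(x_t)$ and $a_t=\mathbb 1\{J_t=0\}$, and let $R=\sum_{t\ge0}a_t\rho_t$ be the total accepted risk. We use two filtrations.

- $\mathcal F_t$ is generated by $\alpha_0,\dots,\alpha_{t-1}$ and $w_0,\dots,w_{t-1}$.
- $\mathcal H_t$ is generated by the same variables without $w_{t-1}$.

Thus $\mathcal H_t\subseteq\mathcal F_t\subseteq\mathcal H_{t+1}$. The size $k_t$, the level and balance at the start of step $t$, and the pair $(x_{t-1},u_{t-1})$ are $\mathcal H_t$-measurable. The state $x_t$ is $\mathcal F_t$-measurable, and $J_t$ and $c_t$ are $\mathcal H_{t+1}$-measurable. Given $\mathcal F_t$, the count $J_t$ is $\text{Binomial}(n_t,\rho_t)$. Finally,
$$g_t(k)=\mathbb E[\rho_t(1-\rho_t)^k\mid\mathcal H_t].$$

First, we reduce safety to a bound on $R$.

**Lemma A.1.** $\mathbb P(\exists T:\ x_T\notin\mathcal X_{\text{safe}}\mid\vec\alpha)\le\mathbb E[R\mid\vec\alpha]$.

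*Proof:* Suppose $x_T\notin\mathcal X_{\text{safe}}$. Since $x_0\in\mathcal X_{\text{inv}}$, Assumption III.1 implies that $a_t=1$ for some $t<T$. Take the last such $t$. Then $x_T$ lies on the trajectory that starts at $x_t$, applies $\hat\pi$ once, and applies $\pi_{\text{backup}}$ forever after, under the real disturbances. If the rollout from $x_t$ with disturbances $(w_t,\dots,w_{t+N})$ passed, this trajectory would be safe forever by Assumption III.1. Hence that rollout fails.

For each fixed $t$, the pair $(a_t,x_t)$ is a function of $\vec\alpha$ and $w_0,\dots,w_{t-1}$, which are independent of $(w_t,\dots,w_{t+N})$. So, given $\vec\alpha$, the probability that $a_t=1$ and this rollout fails is $\mathbb E[a_t\rho_t\mid\vec\alpha]$. Summing over $t$ proves the lemma. ∎

The next lemma is the central step. It shows that the charge is large enough to offset the accepted risk in an exponential moment, although its mean barely exceeds the leak.

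**Lemma A.2.** *Let $k\ge1$, $n=k+\lambda$, $J\sim\text{Binomial}(n,\rho)$, and $a=\mathbb 1\{J=0\}$. Then*
$$\mathbb E\,e^{\lambda(a\rho-\chi(k,J))}\le1,\tag{5}$$
$$\mathbb E\,\chi(k,J)\le(1+\lambda/k)\,\rho(1-\rho)^k,\tag{6}$$
$$\mathbb E\,e^{\lambda a\rho}\le e^{\lambda/(ek)}.\tag{7}$$

*Proof:* Let $\gamma=\binom\lambda J/\binom nJ$ if $1\le J\le\lambda$, and $\gamma=0$ otherwise. The identity $\binom mJ=\frac mJ\binom{m-1}{J-1}$ gives
$$\lambda\chi(k,J)=\frac nk\gamma\qquad\text{and}\qquad0\le\gamma\le\frac\lambda n.$$
By the binomial theorem and Bernoulli's inequality,
$$\mathbb E\gamma=\sum_{i=1}^\lambda\binom\lambda i\rho^i(1-\rho)^{n-i}=(1-\rho)^k-(1-\rho)^n\le\lambda\rho(1-\rho)^k.\tag{8}$$
This proves (6).

Since $1-\gamma\ge k/n$, we have
$$e^{-\lambda\chi(k,J)}\le e^{-\gamma/(1-\gamma)}\le1-\gamma.$$
Since $e^\rho(1-\rho)\le1$, we also have $e^{\lambda\rho}(1-\rho)^n\le(1-\rho)^k$. Separating the cases $J=0$ and $J\ge1$ and using the equality in (8),
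$$\mathbb E\,e^{\lambda(a\rho-\chi(k,J))}\le(1-\rho)^k+\big(1-(1-\rho)^n\big)-\mathbb E\gamma=1.$$
This is (5). In the same way,
$$\mathbb E\,e^{\lambda a\rho}\le(1-\rho)^k+1-(1-\rho)^n\le1+\lambda\rho(1-\rho)^k.$$
Now (7) follows from $\rho(1-\rho)^k\le\rho e^{-k\rho}\le1/(ek)$. ∎

Next, we bound the total charge.

**Lemma A.3.** *On every run, $\sum_{t\ge0}c_t\le\epsilon-\ell/\lambda$.*

*Proof:* The balance is nonnegative at the start of each step. A capped step increases it, and a metered step at level $j$ decreases it by at most $1/s_j$. So the balance at level $j$ never falls below $-1/s_j$. The charges paid at level $j$ are therefore at most $b_j+1/s_j$ plus the income received at that level.

The total income is at most $\kappa(1-\eta)\epsilon\le(1-\eta/2)\epsilon$, because $1-\eta\le(1-\eta/2)^2$. Since $\theta\le1/2$ and $\ell\ge2$, we have $\log(2j^2/\delta)+\theta\le\ell(1+\log j)$. By (2),
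$$\sum_{j\ge1}\Big(b_j+\frac1{s_j}\Big)\le\sum_{j\ge1}\frac{\ell(1+\log j)}{\theta A\,h(j)}\le\frac{2\ell}{\theta A}\le\frac\ell\lambda.$$
The lemma follows from $2\ell/\lambda\le\eta\epsilon/2$. ∎

*Proof of Theorem IV.2(a):* We have $\mathbb E[e^{\lambda(a_t\rho_t-c_t)}\mid\mathcal F_t]\le1$ at every step. At a metered step this is (5). At a capped step it follows from (7), since $1/(ek_t)\le\epsilon_t=c_t$. By induction on $T$,
$$\mathbb E\exp\Big(\lambda\sum_{t<T}(a_t\rho_t-c_t)\Big)\le1.$$
Lemma A.3 and monotone convergence give $\mathbb E e^{\lambda R}\le e^{\lambda\epsilon-\ell}$. By Markov's inequality and the conditional Jensen inequality,
$$\mathbb P_{\vec\alpha}\big(\mathbb E[R\mid\vec\alpha]>\epsilon\big)\le e^{-\lambda\epsilon}\,\mathbb E\,e^{\lambda\mathbb E[R\mid\vec\alpha]}\le e^{-\lambda\epsilon}\,\mathbb E\,e^{\lambda R}\le e^{-\ell}\le\delta.$$
Lemma A.1 completes the proof. ∎

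Part (b) is immediate from line 1 of Algorithm 1. For part (c), we show that the charges rarely run far ahead of the leaks. We use Ville's inequality [16]: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_TM_T\ge v)\le1/v$ for all $v>0$.

**Lemma A.4.** *Let $s\ge A$. Let $I_t\in\{0,1\}$ be $\mathcal H_t$-measurable, and suppose that $I_t=1$ implies $k_t\ge s$ and $c_t=\chi(k_t,J_t)$. Then for all $y>0$,*
$$\mathbb P\Big(\exists T:\ \sum_{t<T}I_t\big(c_t-\kappa g_t(k_t)\big)>y\Big)\le e^{-\theta sy}.$$

*Proof:* On the event $I_t=1$ we have $sc_t\in[0,1]$, so $e^{\theta sc_t}\le1+(e^\theta-1)sc_t$ by convexity. On this event $\lambda/k_t\le\lambda/A\le\theta/2$, so (6) gives
$$\mathbb E[c_t\mid\mathcal H_t]\le(1+\theta/2)\,g_t(k_t).$$
Comparing power series gives $e^\theta-1\le\theta/(1-\theta/2)$, and expanding gives $(1+\theta/2)(1-\theta)\le1-\theta/2$. Together these yield $(e^\theta-1)(1+\theta/2)\le\theta\kappa$. Hence, on the event $I_t=1$,
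$$\mathbb E[e^{\theta sc_t}\mid\mathcal H_t]\le e^{\theta s\kappa g_t(k_t)}.$$
Thus $M_T=\exp\big(\theta s\sum_{t<T}I_t(c_t-\kappa g_t(k_t))\big)$ is a supermartingale for $(\mathcal H_T)$, and Ville's inequality applies. ∎

*Proof of Theorem IV.2(c):* Let $I_t^j$ indicate that step $t$ is a metered step at level $j$, in which case $k_t=s_j$. Define
$$E_j=\Big\{\exists T:\ \sum_{t<T}I^j_t\big(c_t-\kappa g_t(s_j)\big)>b_j\Big\},\qquad Z=\sum_{j\ge1}\mathbb 1_{E_j}.$$
Lemma A.4 gives $\mathbb P(E_j)\le e^{-\theta s_jb_j}=\delta/(2j^2)$, so $\mathbb EZ\le\delta$.

Suppose the shield leaves level $j$. Capped steps increase the balance, so the metered steps at that level satisfy $\sum_\tau I^j_\tau(c_\tau-\kappa\epsilon_\tau)>b_j$. Therefore either $E_j$ occurs, or $g_\tau(s_j)>\epsilon_\tau$ at some step $\tau$ spent at level $j$.

Now fix $t$ and $k$. Let $j_t$ be the level at the start of step $t$, and let $j^*$ be the least $j$ with $s_j\ge k$. For $j\ge j^*$ we have $g_\tau(k)\ge g_\tau(s_j)$. So each level $j$ with $j^*\le j<j_t$ contributes at least one to $Z+m_t(k)$, and different levels make different contributions. Hence
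$$j_t\le j^*+Z+m_t(k)=j^*-1+r.\tag{9}$$
It follows that $k_t\le s_{j_t}\le A\,h(j^*-1+r)+1$.

If $j^*=1$, this is at most $Ar(1+\log r)^3+k$, which proves (4).

If $j^*\ge2$, then $A\,h(j^*-1)\le s_{j^*-1}\le k-1$, and in particular $j^*-1\le k/A$. For $y\ge1$,
$$h'(y)=(1+\log y)^3+3(1+\log y)^2\le(2+\log y)^3.$$
The mean value theorem now gives $k_t\le k+Ar(2+\log(r+k/A))^3$, which proves (4). ∎

## Appendix B: Proofs of Theorem V.2 and Its Corollaries

*Proof of Theorem V.2:* A state is $(s,\xi,y)\in\mathbb R^3$, an action is $u\in[0,1]$, and the disturbance $(w',w'')$ is uniform on $[0,1]^2$. Set
$$f\big((s,\xi,y),u,(w',w'')\big)=(s+1,\ w',\ u-w''),$$
with $\mathcal X_{\text{safe}}=\mathcal X_{\text{inv}}=\{y\le0\}$, $x_0=(0,0,0)$, and $\pi_{\text{backup}}\equiv0$. Assumption III.1 holds.

For each positive integer $s$, choose a measurable map $Q_s$ from $\mathbb R$ to the support of $\mu_s$ that sends the uniform law on $[0,1]$ to $\mu_s$. For all other $s$, let $Q_s\equiv0$. Define $\hat\pi(s,\xi,y)=Q_s(\xi)$.

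A rollout from a safe state fails exactly when its first disturbance has $w''<Q_s(\xi)$. So $\rho(s,\xi,y)=Q_s(\xi)$ on safe states, and $\rho=1$ on unsafe ones. This proves the claim about domination.

Write $x_t=(t,\xi_t,y_t)$. Let $V_t$ be the event that $x_0,\dots,x_t$ are safe and that $n_\tau\le K_\tau$ for all $\tau\in I$ with $\tau<t$. These events decrease with $t$, so it suffices to show that
$$\mathbb P(V_{t+1})\le\big(1-\sigma G_{\mu_t}(K_t)\big)\,\mathbb P(V_t)\qquad\text{for }t\in I.\tag{10}$$

Condition on $y_t$ and on the history through the decision at step $t-1$. These determine whether $V_t$ holds, and we assume that it does. The coordinate $\xi_t$ is still uniform. Only finitely many queries have been made, so almost surely none of them named $x_t$. The first coordinate shows that $x_t$ has not been visited before. Fix such a $\xi_t$, and put $p=Q_t(\xi_t)$.

Consider a second system that differs from the first only in having $\hat\pi(x_t)=0$. A rollout uses $\hat\pi$ only at its starting state. So in the second system $x_t$ has risk $0$, and every other state has the same risk as before. The history is therefore consistent with the second system, on which the shield selects $\hat\pi$ with probability at least $\sigma$.

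Run step $t$ on both systems with the same private randomness and the same outcomes for queries that do not name $x_t$. On the first system, answer the queries that name $x_t$ from an independent stream of outcomes with failure probability $p$. The event that the first $K_t$ entries of this stream pass has probability $(1-p)^{K_t}$ and is independent of the second run. On this event, the first run either coincides with the second or names $x_t$ more than $K_t$ times.

Hence, with probability at least $\sigma(1-p)^{K_t}$, the first run selects $\hat\pi$ or has $n_t>K_t$. Independently, the real disturbance has $w''_t<p$ with probability $p$. If both happen, then $V_{t+1}$ fails. Averaging $\sigma p(1-p)^{K_t}$ over $\xi_t$ gives (10). ∎

Taking $I=\{t_0,t_0+1,\dots\}$ and a union over $t_0$, we obtain a criterion:
$$\sum_tG_{\mu_t}(K_t)=\infty\ \Longrightarrow\ (K_t)\text{ is unachievable on any class containing this system.}\tag{11}$$

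*Proof of Corollary V.4:* Part (i) is (11). For (ii), choose $t_0\ge1$ with $\sum_{t\ge t_0}G_\mu(K_t)\le\epsilon/4$. Take $\eta=1/2$ and
$$\epsilon_t=2^{-t-3}\epsilon+G_\mu(K_t)\,\mathbb 1\{t\ge t_0\}.$$
This is an allocation, so (1) holds on every system. On a $\mu$-dominated system, for $t_0\le\tau<t$,
$$g_\tau(K_t)\le G_\mu(K_t)\le G_\mu(K_\tau)\le\epsilon_\tau.$$
Thus $m_t(K_t)\le t_0$ for all $t$. Apply (4) with $k=K_t$ and $r\le1+Z+t_0$. ∎

*Proof of Corollary V.5:* We begin with the upper bounds. The first row is Theorem IV.2(b), and the second is Theorem C.1 below.

For the other two rows, suppose that $g_\tau(k)\le g(k)$ for all $\tau\ge1$ and some function $g$. Let $K_t$ be the least $k\ge1$ with $g(k)\le\epsilon_t$. The allocation (3) is decreasing, so $m_t(K_t)\le1$. On the event $Z=0$, (4) gives $n_t\le K_t+O(\log^3(2K_t))$.

*$\beta$-margin.* We have $\rho(1-\rho)^k\le k^{-1}e^{-k\rho/2}\,\mathbb 1\{\rho>0\}$, and
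$$\mathbb E\big[e^{-k\rho/2}\mathbb 1\{\rho>0\}\big]=\int_0^\infty\frac k2e^{-ky/2}\,\mathbb P(0<\rho\le y)\,dy\le B\,\Gamma(1+\beta)\Big(\frac2k\Big)^\beta.$$
So we may take $g(k)=O(k^{-1-\beta})$, which gives $K_t=O((t\log^2t)^{1/(1+\beta)})$.

*$p$-gap.* We may take $g(k)=(1-p)^k$. Since $\log(1/\epsilon_t)=\log t+O(\log\log t)$,
$$n_t\le\frac{\log t}{\log(1/(1-p))}+O\big((\log\log t)^3\big).$$

By Theorem C.1, these arguments also apply to the shield of Appendix C.

For the last column of Table I, we verify the hypothesis of (11) in each row.

*All systems.* Let $\mu_t$ be the point mass at $1/(K_t+1)$. Then $G_{\mu_t}(K_t)\ge1/(e(K_t+1))$, and the series diverges if $K_t=O(t\log t)$.

*Dominated systems.* Let $K_t=o(t)$ and $S(p)=\sum_tp(1-p)^{K_t}$. For each $v>0$ we have $K_t\le vt$ for large $t$, so summing a geometric series gives $\liminf_{p\downarrow0}S(p)\ge1/v$. Hence there are $p_i\in(0,1)$ with $S(p_i)\ge2^i$ for $i\ge1$. Let $\mu$ place mass $2^{-i}$ at $p_i$. Then $\sum_tG_\mu(K_t)=\sum_i2^{-i}S(p_i)=\infty$.

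*$\beta$-margin.* Let $\mu([0,y])=y^\beta$ for $y\in[0,1]$. The resulting system has a $\beta$-margin with $B=1$. Since $(1-p)^k\ge1/2$ for $p\le1/(2k)$,
$$G_\mu(k)\ge\frac{\beta}{2(1+\beta)}(2k)^{-1-\beta}.$$
The series diverges if $K_t=O((t\log t)^{1/(1+\beta)})$.

*$p$-gap.* Let $\mu$ place mass $1/2$ at each of $0$ and $p$. The resulting system has a $p$-gap. If $K_t\le\log t/\log(1/(1-p))$ for large $t$, then $G_\mu(K_t)\ge p/(2t)$ for large $t$, and the series diverges. ∎

## Appendix C: Extension to Dominated Systems

On a dominated system, the leaks of a linear schedule are summable, but they need not lie below any allocation fixed in advance. We therefore add a second balance, which receives its budget in lump sums.

Set up Algorithm 1 with $\epsilon/2$ in place of $\epsilon$ and with the corresponding defaults (3). Then $\theta=1/4$, $\kappa=4/3$, and $A\ge128\ell/\epsilon$. For each *phase* $i\ge1$, define
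$$q_i=i(i+1),\qquad v_i=2^iq_i\lceil4/\epsilon\rceil,\qquad\bar k_{i,t}=q_iA+v_i(t+1),\qquad d_i=\frac{\epsilon/2-1/A}{q_i}.$$

**Algorithm 2** Metered MPS with a linear cap. Initially $i=1$ and $d=d_1$. At step $t$:

1. If the size that Algorithm 1 would choose in its line 1 is at most $\bar k_{i,t}$, execute step $t$ of Algorithm 1 and return its action.
2. Otherwise leave $j$ and $b$ unchanged. Set $k_t=\bar k_{i,t}$, run $n_t=k_t+\lambda$ rollouts, count the failures $J_t$, and set $c_t=\chi(k_t,J_t)$.
3. Set $d\leftarrow d-c_t$. If $d<0$, set $i\leftarrow i+1$ and then $d\leftarrow d_i$.
4. Return $\hat\pi(x_t)$ if $J_t=0$, and $\pi_{\text{backup}}(x_t)$ otherwise.

**Theorem C.1.** *With these constants, Algorithm 2 satisfies (1) and parts (b) and (c) of Theorem IV.2 on every system. Suppose moreover that the system is dominated by a measure of total mass $D$, and let $i^*$ be the least $i\ge1$ with $2^i\ge D+1$. Then with probability at least $1-\delta$, for all $t$,*
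$$n_t\le\lambda+\bar k_{i^*,t}=O\Big(\frac{\big((D+1)(t+1)+\ell\big)\log^2(D+2)}{\epsilon}\Big).$$

*Proof:* By Lemma A.3, the charges paid from $b$ total at most $\epsilon/2-\ell/\lambda$. The charges paid from $d$ in phase $i$ total at most $d_i+1/(q_iA)=\epsilon/(2q_i)$, and $\sum_i1/q_i=1$. Hence $\sum_tc_t\le\epsilon-\ell/\lambda$. Inequality (5) covers the new steps, so the proof of Theorem IV.2(a) gives (1).

The new steps use fewer rollouts than Algorithm 1 would, and they do not change $j$ or $b$. Whether step $t$ is one of them is $\mathcal H_t$-measurable. So the proofs of (b) and (c) apply, with $I^j_t$ restricted to steps executed by Algorithm 1.

For the last claim, let $\nu$ be the dominating measure plus a unit mass at $\rho(x_0)$. Then $g_t(k)\le G_\nu(k)$ for all $t\ge0$ and $k\ge1$. For any positive integer $v$ and any $p\in[0,1]$,
$$\sum_{t\ge0}p(1-p)^{v(t+1)}\le\frac1v\sum_{k\ge0}p(1-p)^k\le\frac1v.$$
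Write $q=q_{i^*}$. Taking $v=v_{i^*}$ and integrating against $\nu$ gives
$$\sum_{t\ge0}g_t(\bar k_{i^*,t})\le\frac{D+1}{v_{i^*}}\le\frac\epsilon{4q}.$$

Let $I_t$ indicate that step $t$ is paid from $d$ in phase $i^*$. If this phase ever ends, then for some $T$,
$$\sum_{t<T}I_t\big(c_t-\kappa g_t(k_t)\big)>\frac1q\Big(\frac\epsilon2-\frac1A-\frac\epsilon3\Big)\ge\frac\epsilon{8q}.$$
By Lemma A.4 with $s=qA$, this has probability at most $e^{-A\epsilon/32}\le e^{-4\ell}\le\delta$. Outside this event the phase never exceeds $i^*$, so $k_t\le\bar k_{i^*,t}$ for all $t$. ∎
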